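# A Short Proof of the Limit Theorems for Online Monitoring of Object-valued Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the self-normalized monitoring statistic of Zhang, Kutta and Shao (2026) has a pivotal null limit. The argument combines an elementary fourth-moment bound with textbook facts about real-valued processes, and uses no limit theorem in Hilbert space. An explicit change of time turns the unbounded monitoring horizon into a compact interval, so that one proof covers closed- and open-end monitoring. The results on consistency, local power and power enhancement follow by adding a deterministic drift. All of these limit theorems are obtained at full strength, and the iterated-logarithm condition on the open-end weight is not needed.

## 1 Introduction

When the observations in a data stream are distributions, networks or other objects in a metric space, a monitoring procedure may have only their pairwise distances to work with. Serial dependence adds a second difficulty, because critical values then tend to involve unknown long-run covariances. Zhang, Kutta and Shao (2026), henceforth ZKS, address both problems in the sequential framework of Chu et al. (1996). Building on the retrospective test of Zhang, Zhu and Shao (2026), they embed the objects in a Hilbert space, project the CUSUM onto the running sample mean, and self-normalize. Their main theorem states that the resulting statistic has a pivotal null limit. They also treat an unbounded horizon and determine the local power.

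For a finite horizon, ZKS rely on the Hilbert-space functional central limit theorem (FCLT) of Bucchia and Wendler (2017). That theorem carries most of the probabilistic work. Its proof uses a maximal inequality, establishes a multivariate FCLT, and then passes to infinite dimensions. For an unbounded horizon, ZKS add a maximal inequality for mixing sequences, a uniform bound on the remote tail, and a converging-together argument. Their supplement is not part of the arXiv version, so our comparison is with the route described in their main text. We know of no other proof of their results.

Elsewhere in the literature, open-end limits have been derived from weighted approximations by Brownian motions (Gösmann et al., 2021; Holmes and Kojadinovic, 2021) and from couplings based on Prokhorov-distance bounds (Kutta and Kokoszka, 2025). Boniece et al. (2026) monitor dependent metric-space data with $U$-statistics, whose non-pivotal limits rest on Hölderian invariance principles.

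The proof given here has three main features. First, nothing has to converge weakly in Hilbert space. We need the limit of one real projection of the partial-sum process and a stochastic bound on its norm, and both come from the same fourth-moment inequality. Second, the open end needs no separate tail analysis. The summability condition that ZKS place on the weight $g$ says exactly that $\int^\infty g^{-2}<\infty$. This makes the half-line a finite interval in a suitable clock, where Kolmogorov's criterion applies directly. Third, the moment inequality does not require stationarity, so the same calculation serves under the null and under every alternative. No limit theorem or maximal inequality for dependent sequences is quoted.

The ingredients have classical sources. The random-sign proof of Lemma 1 follows the method of Bradley (1992) and Bryc and Smoleński (1993). Identifying a Brownian limit through asymptotically independent increments is the method of Billingsley (1968, Section 19), whose Theorem 12.3 also allows a general clock in the tightness criterion. Invariance principles in weighted spaces on the half-line go back to Müller (1968). Our contribution is the reduction to two real processes and the choice of clock in Lemma 2, which we have not seen elsewhere.

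Section 2 states the closed-end results, Section 3 the open-end results, and Section 4 concludes. All proofs are in the supplementary material at the end. The main theorem, Theorem 1, needs only Sections S.1 and S.3.

Throughout, $\mathbb H$ is a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, $B$ is a standard real Brownian motion, and $\rightsquigarrow$ denotes weak convergence. For $1<T\le\infty$, let $\Delta_T=\{(\tau,r)\in\mathbb R^2:1\le r\le\tau\le T\}$. For a path $x$, write
$$
x^\circ(\tau,r)=x(r)-\frac r\tau x(\tau),\qquad V(x)=\Big\{\int_0^1x^\circ(1,u)^2\,du\Big\}^{1/2},
$$
the latter for real $x$ only.

## 2 Closed-End Monitoring: Setup and Theory

### 2.1 Preliminary Results

The interlaced mixing coefficient $\rho(m)$ of a process $\{x_t\}$ is the supremum of $|\operatorname{Corr}(U,U')|$ over square-integrable real functions $U$ of $\{x_t\}_{t\in I}$ and $U'$ of $\{x_t\}_{t\in J}$, and over all index sets $I,J$ at distance at least $m$. This is the coefficient used by ZKS. It does not increase when each $x_t$ is replaced by a measurable function of $(t,x_t)$.

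**Lemma 1.** *Let $\{x_t\}$ be a centered $\mathbb H$-valued process, not necessarily stationary. Suppose that $\rho(m)\le1/16$ and that $\|x_t\|\le b_t$ for constants $b_t$. For every finite index set $I$,*
$$
\mathbb E\Big\|\sum_{t\in I}x_t\Big\|^2\le2m\sum_{t\in I}\mathbb E\|x_t\|^2,\qquad
\mathbb E\Big\|\sum_{t\in I}x_t\Big\|^4\le79m^3\Big(\sum_{t\in I}b_t^2\Big)^2 .
$$

Besides the basic theory of weak convergence, we use three facts from Kallenberg (2002).

**(F1)** *Kolmogorov's criterion* (Theorem 3.23 and Corollary 16.9). Suppose that real processes $\xi_n$ on a compact interval $[0,L]$ satisfy, for a constant $K$ and all $n,u,v$,
$$
\xi_n(0)=0,\qquad \mathbb E|\xi_n(v)-\xi_n(u)|^4\le K(v-u)^2. \tag{1}
$$
Then they have continuous versions, and these are tight in $C[0,L]$.

**(F2)** *Lévy's theorem* (Theorem 13.4). A continuous real process that starts at zero and has independent increments is Gaussian.

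**(F3)** *Extended continuous mapping* (Theorem 4.27). Let $\Phi_n,\Phi$ be measurable maps between metric spaces such that $x_n\to x$ implies $\Phi_n(x_n)\to\Phi(x)$. Then $\xi_n\rightsquigarrow\xi$ implies $\Phi_n(\xi_n)\rightsquigarrow\Phi(\xi)$.

### 2.2 Problem Setup and Monitoring Statistic

The observations $X_t$ lie in a separable metric space $(\mathcal X,d)$ of negative type. ZKS map them continuously to features $Y_t$ (their $\widetilde Y_t$) satisfying $\langle Y_i,Y_j\rangle=f(d(X_i,X_j))$ for a fixed function $f$. The range of the feature map spans a separable Hilbert space $\mathbb H$. The only further property we use is boundedness: $\|Y_t\|^2=f(0)$.

Let $\{(Y_t^{(1)},Y_t^A)\}_{t\in\mathbb Z}$ be a strictly stationary sequence of pairs of features, and put $\mu=\mathbb EY_t^{(1)}$ and $\Delta_\mu=\mathbb EY_t^A-\mu$. The first $n$ observations are historical, and monitoring stops at time $Tn$, where $1<T<\infty$.

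Under $H_0$ we observe $Y_t=Y_t^{(1)}$, and we may take $Y^A_t=Y_t^{(1)}$. Under $H_{1,n}$ we have $\Delta_\mu\ne0$ and
$$
Y_t=Y_t^{(1)}+\mathbf 1(t>k^*)\,\delta_{n,t}\,\big(Y_t^A-Y_t^{(1)}\big),\qquad k^*=\lfloor nr_0\rfloor . \tag{2}
$$
Here $r_0\in(1,T)$ is fixed, and the $\delta_{n,t}$ are i.i.d. Bernoulli$(c_n)$ variables independent of the stationary sequence. The choice $c_n=1$ is a fixed alternative, and $c_n=n^{-\alpha}$ gives the local alternatives of ZKS.

With $U_k=\sum_{t=1}^kY_t$, define
$$
C_{k,n}(s)=\frac1{\sqrt n}\Big(U_s-\frac skU_k\Big),\qquad
T_{k,n}(s)=\Big\langle\frac{U_k}k,\,C_{k,n}(s)\Big\rangle,\qquad
W_n=\frac1n\sum_{s=1}^nT_{n,n}(s)^2 .
$$
The detector and the closed-end statistic of ZKS are
$$
G_n(k)=\max_{n<s<k}\frac{|T_{k,n}(s)|}{\sqrt{W_n}},\qquad G_n=\max_{n+2\le k\le Tn}G_n(k).
$$
We shall see that $P(W_n=0)\to0$, so their values on this event are immaterial.

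### 2.3 Limits under the Null and Alternative

**Assumption 1.** The sequence $\{(Y_t^{(1)},Y_t^A)\}$ satisfies $\rho(m)\to0$. With $\gamma_j=\operatorname{Cov}(\langle\mu,Y_0^{(1)}\rangle,\langle\mu,Y_j^{(1)}\rangle)$, the series $\sigma^2=\sum_{j\in\mathbb Z}\gamma_j$ converges to a positive number.

**Remark 1.** This is implied by Assumption 1 of ZKS, where $\sigma^2$ is written $\langle Q\mu_1,\mu_1\rangle$. Their summability condition on the strong mixing coefficients $\alpha_{1,1}$ makes the series converge, since $|\gamma_j|\le4f(0)^2\alpha_{1,1}(|j|)$ for $j\ne0$. We make no other use of it.

For a bounded function $\eta$ on $\Delta_T$, let $\mathcal G(\eta)=\sup_{\Delta_T}|B^\circ+\eta|/V(B)$. The main result is Theorem 2 of ZKS.

**Theorem 1.** *Under Assumption 1 and $H_0$,*
$$
G_n\rightsquigarrow \mathcal G(0)=\sup_{1\le r\le\tau\le T}\frac{|B(r)-\frac r\tau B(\tau)|}{\big[\int_0^1\{B(u)-uB(1)\}^2du\big]^{1/2}} .
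$$

To describe the power, put $\theta_\Delta=\langle\mu,\Delta_\mu\rangle$ and
$$
a(\tau)=\frac{[\tau-r_0]_+}{\tau},\qquad \psi(\tau,r)=[r-r_0]_+-r\,a(\tau),\qquad
p_n=\frac{\sqrt n\,c_n\theta_\Delta}{\sigma},\qquad q_n=\frac{\sqrt n\,c_n^2\|\Delta_\mu\|^2}{\sigma}.
$$

**Theorem 2.** *Let Assumption 1 and $H_{1,n}$ hold.*

*(a) If $|p_n|+q_n\to\infty$, then $G_n\to\infty$ in probability.*

*(b) If $(p_n,q_n)\to(p,q)\in\mathbb R^2$, then $G_n\rightsquigarrow\mathcal G\big((p+qa)\psi\big)$.*

Taking $c_n=n^{-\alpha}$ gives every case of Theorem 3 of ZKS. If $\theta_\Delta\ne0$, the statistic diverges for $0\le\alpha<1/2$, has limit $\mathcal G(\theta_\Delta\psi/\sigma)$ at $\alpha=1/2$, and has the null limit for $\alpha>1/2$. If $\theta_\Delta=0$, the same holds with threshold $1/4$ and boundary limit $\mathcal G(\|\Delta_\mu\|^2a\psi/\sigma)$.

### 2.4 Power Enhancement

For $\lambda_n>0$, define $G_n^{\rm PE}(k)$ and $G_n^{\rm PE}$ by adding $\lambda_nR_{k,n}(s)$ to the numerator $|T_{k,n}(s)|$, where
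$$
R_{k,n}(s)=\Big[\|C_{k,n}(s)\|^2-f(0)\frac{s(k-s)}{nk}\Big]_+ .
$$
The next result is Theorem 4 of ZKS.

**Theorem 3.** *Let Assumption 1 hold and let $\lambda_n\to0$.*

*(a) Under $H_0$, $\max_k\{G_n^{\rm PE}(k)-G_n(k)\}=o_p(1)$, and hence $G_n^{\rm PE}\rightsquigarrow\mathcal G(0)$.*

*(b) Under $H_{1,n}$, if $\theta_\Delta=0$, $\sqrt n\lambda_n\to\infty$ and $n\lambda_nc_n^2\to\lambda<\infty$, then*
$$
G_n^{\rm PE}\rightsquigarrow\sup_{\Delta_T}\big\{|B^\circ|+\lambda\sigma^{-1}\|\Delta_\mu\|^2\psi^2\big\}\big/V(B).
$$

*(c) Under $H_{1,n}$, if $n\lambda_nc_n^2\to\infty$, then $G_n^{\rm PE}\to\infty$ in probability.*

## 3 Open-End Monitoring

Now let $T=\infty$. For a weight function $g$, define
$$
G_{n,g}=\sup_{k\ge n+2}\frac{G_n(k)}{g(k/n)},\qquad
\mathcal G_g(\eta)=\frac1{V(B)}\sup_{(\tau,r)\in\Delta_\infty}\frac{|B^\circ(\tau,r)+\eta(\tau,r)|}{g(\tau)} .
$$

**Assumption 2.** The weight $g$ is positive, continuous and nondecreasing on $[1,\infty)$, and $\int_1^\infty g(u)^{-2}du<\infty$.

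**Remark 2.** By monotonicity, for $u\ge2$,
$$
\int_u^\infty g^{-2}\le\sum_{\ell\ge0}\frac{2^\ell u}{g(2^\ell u)^2}\le2\int_{u/2}^\infty g^{-2}.
$$
The integral condition is therefore equivalent to the requirement of ZKS that the middle sum tend to zero as $u\to\infty$. Their further condition $\sqrt{u\log\log u}/g(u)\to0$ is not needed.

Set $g=g(1)$ on $[0,1]$. Let $C_g$ be the space of continuous real functions on $[0,\infty)$ with $x(u)/g(u)\to0$ as $u\to\infty$, normed by $\|x\|_g=\sup_u|x(u)|/g(u)$. The following lemma is the only extra step that the unbounded horizon requires.

**Lemma 2.** *Let Assumption 2 hold. Continuous real processes $\xi_n$ that satisfy (1) on $[0,\infty)$ lie in $C_g$ almost surely and are tight in $C_g$.*

The two open-end results below contain Theorems 5 and 6 of ZKS.

**Theorem 4.** *Under Assumptions 1 and 2 and $H_0$, we have $G_{n,g}\rightsquigarrow\mathcal G_g(0)$.*

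**Theorem 5.** *Under Assumptions 1 and 2 and $H_{1,n}$, both parts of Theorem 2 hold with $G_{n,g}$ and $\mathcal G_g$ in place of $G_n$ and $\mathcal G$.*

## 4 Conclusion

The limit theory of the ZKS detector follows from one moment bound, applied to the norm of the partial-sum process and to its projection on the pre-change mean. After a change of time, the open-end problem is a problem on a compact interval. Lemma 2 involves neither mixing nor the form of the detector, so it can be used for other monitoring schemes whose partial sums satisfy (1). Like ZKS, we keep the scaled change location $r_0$ fixed; the case $r_0\to\infty$ is not addressed.

## Supplementary Material: Proofs

### S.1 Proof of Lemma 1

Split $I$ into its residue classes modulo $m$. Since $\|\sum_{j=1}^my_j\|^p\le m^{p-1}\sum_j\|y_j\|^p$, it suffices to prove the two bounds with constants $2$ and $79$ when the points of $I$ are at least $m$ apart.

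Fix signs $\varepsilon_t=\pm1$, and let $S_\pm$ be the sum of those $x_t$, $t\in I$, with $\varepsilon_t=\pm1$. Put $S=S_++S_-$, which does not depend on the signs, and $D=S_+-S_-=\sum_{t\in I}\varepsilon_tx_t$. Then
$$
\|S\|^2=\|D\|^2+4\langle S_+,S_-\rangle,\qquad \|S_+\|^2+\|S_-\|^2=\tfrac12\big(\|S\|^2+\|D\|^2\big). \tag{S1}
$$
For real functions $U$ of $S_+$ and $U'$ of $S_-$, the mixing condition gives
$$
|\operatorname{Cov}(U,U')|\le\tfrac1{32}\,\mathbb E(U^2+U'^2). \tag{S2}
$$

Apply (S2) to the coordinates of $S_\pm$ in an orthonormal basis and sum. With (S1), this gives $\mathbb E\|S\|^2\le\mathbb E\|D\|^2+\frac1{16}\mathbb E(\|S\|^2+\|D\|^2)$, so $\mathbb E\|S\|^2\le2\,\mathbb E\|D\|^2$. The average of $\|D\|^2$ over all signs is $\sum_{t\in I}\|x_t\|^2$, which proves the first bound.

Let $\beta=\sum_{t\in I}b_t^2$. The first bound, applied to $S_+$ and to $S_-$, shows that $\mathbb E\|S_+\|^2+\mathbb E\|S_-\|^2\le2\beta$, so $\mathbb E\|S_+\|^2\,\mathbb E\|S_-\|^2\le\beta^2$. By (S1), $\|S_+\|^4+\|S_-\|^4\le\frac12(\|S\|^4+\|D\|^4)$. Squaring the first identity in (S1) and applying (S2) to $\|S_\pm\|^2$, we obtain
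$$
\begin{aligned}
\mathbb E\|S\|^4&\le2\,\mathbb E\|D\|^4+32\,\mathbb E\big(\|S_+\|^2\|S_-\|^2\big)\\
&\le2\,\mathbb E\|D\|^4+32\beta^2+\tfrac12\mathbb E\big(\|S\|^4+\|D\|^4\big).
\end{aligned}
$$
Hence $\mathbb E\|S\|^4\le5\,\mathbb E\|D\|^4+64\beta^2$. When $\|D\|^4=\sum\varepsilon_i\varepsilon_j\varepsilon_k\varepsilon_l\langle x_i,x_j\rangle\langle x_k,x_l\rangle$ is averaged over the signs, only terms whose indices agree in pairs remain. The average is thus at most $3\beta^2$, and $\mathbb E\|S\|^4\le79\beta^2$. ∎

### S.2 Proof of Lemma 2

Put $h=1/g$ and define the clock
$$
F(u)=2\int_0^uh(y)^2\,dy-u\,h(u)^2 .
$$
Since $h$ is positive and nonincreasing, for $u<v$ we have
$$
\begin{aligned}
F(v)-F(u)&\ge(v-u)h(v)^2+u\{h(u)^2-h(v)^2\}\\
&\ge(v-u)h(v)^2+u\{h(u)-h(v)\}^2 .
\end{aligned}
$$
Thus $F$ is strictly increasing. It is also continuous and bounded, so it maps $[0,\infty)$ homeomorphically onto some $[0,L)$ with $L<\infty$.

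Define $\zeta_n(F(u))=h(u)\xi_n(u)$ and $\zeta_n(L)=0$. The increment of $h\xi_n$ over $[u,v]$ equals $h(v)\{\xi_n(v)-\xi_n(u)\}-\{h(u)-h(v)\}\xi_n(u)$. By (1),
$$
\begin{aligned}
\mathbb E|\zeta_n(F(v))-\zeta_n(F(u))|^4&\le8K\big[(v-u)^2h(v)^4+u^2\{h(u)-h(v)\}^4\big]\\
&\le8K\{F(v)-F(u)\}^2 .
\end{aligned}
$$
This bound extends to the endpoint $L$. Indeed, $vh(v)^2\le2\int_{v/2}^vh^2\to0$ as $v\to\infty$, so $\mathbb E|h(v)\xi_n(v)|^4\to0$.

By (F1), the $\zeta_n$ have continuous versions that are tight in $C[0,L]$. As $\zeta_n$ is already continuous on $[0,L)$, it almost surely coincides with its continuous version on all of $[0,L]$. Finally, $x\mapsto(hx)\circ F^{-1}$ is an isometry of $C_g$ onto the closed subspace of functions in $C[0,L]$ that vanish at $L$. ∎

### S.3 Proof of Theorems 1 and 4

In the closed-end case, set $g\equiv1$ and $C_g=C[0,T]$, and restrict all time arguments to $[0,T]$. In both cases we also write $\|x\|_g=\sup_u\|x(u)\|/g(u)$ for $\mathbb H$-valued paths. As $g$ is nondecreasing, real and $\mathbb H$-valued paths satisfy
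$$
\|x^\circ(\tau,r)\|\le2g(\tau)\|x\|_g,\qquad 0\le r\le\tau,\quad\tau\ge1. \tag{S3}
$$

**Step 1: Tightness.** Let $e_t=Y_t-\mathbb EY_t$, so that $\|e_t\|\le2\sqrt{f(0)}$. Let $S_n$ be the linear interpolation of $S_n(k/n)=n^{-1/2}\sum_{t=1}^ke_t$, $k\ge0$, and put $Z_n=\langle\mu,S_n\rangle$. For $u<v$ we have $S_n(v)-S_n(u)=n^{-1/2}\sum_tw_te_t$, with $0\le w_t\le1$ and $\sum_tw_t=n(v-u)$. Lemma 1, applied to $w_te_t$, gives
$$
\mathbb E\|S_n(v)-S_n(u)\|^4\le K(v-u)^2
$$
with $K$ independent of $n$. So the two real processes $Z_n$ and $\|S_n(\cdot)\|$ satisfy (1). They are tight in $C_g$, by (F1) if $T<\infty$ and by Lemma 2 if $T=\infty$. In particular,
$$
M_n:=\|S_n\|_g+\sup_{\tau\ge1}\frac{\|S_n(\tau)\|}{\tau}=O_p(1).
$$
When $T=\infty$, the second term is handled by Lemma 2 with the weight $\max(1,u)$.

**Step 2: The scalar limit.** Let $Z$ be a weak limit of $Z_n$ in $C_g$ along a subsequence. The increments of $Z_n$ over finitely many disjoint compact intervals depend on index blocks whose mutual distances tend to infinity. Since $\rho(m)\to0$, the covariance between a bounded continuous function of one increment and a bounded continuous function of the others tends to zero. The corresponding increments of $Z$ are therefore independent. By continuity this extends to intervals with common endpoints, so $Z$ is Gaussian by (F2).

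The fourth moments of $Z_n(u)$ are bounded in $n$, so its first two moments pass to the limit. Its mean is zero. With $N=\lfloor nu\rfloor$, stationarity and Cesàro summation give
$$
\mathbb EZ_n(N/n)^2=\frac1n\sum_{|j|<N}(N-|j|)\gamma_j\to\sigma^2u,
$$
and $|Z_n(u)-Z_n(N/n)|=O(n^{-1/2})$. Thus $Z$ has the law of $\sigma B$. The subsequence was arbitrary, so $Z_n\rightsquigarrow\sigma B$ in $C_g$.

**Step 3: Fixing the projection direction.** Write $\tau=k/n$ and $r=s/n$. Under $H_0$,
$$
\frac{U_k}k=\mu+\frac{S_n(\tau)}{\sqrt n\,\tau},\qquad C_{k,n}(s)=S_n^\circ(\tau,r).
$$
By (S3) and the Cauchy–Schwarz inequality, for $k\ge n$ and $1\le s\le k$,
$$
|T_{k,n}(s)-Z_n^\circ(\tau,r)|\le2g(\tau)M_n^2/\sqrt n. \tag{S4}
$$

**Step 4: Passing to the limit.** For later use we allow deterministic functions $\eta_n$ on $\Delta_T$ that converge uniformly to a bounded continuous function $\eta$. Under $H_0$ we take $\eta_n=\eta=0$. Let $\Gamma_n=\{(k/n,s/n):n<s<k\le Tn\}$ and
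$$
N_n(x)=\sup_{\Gamma_n}\frac{|x^\circ+\sigma\eta_n|}{g(\tau)},\qquad
N(x)=\sup_{\Delta_T}\frac{|x^\circ+\sigma\eta|}{g(\tau)},\qquad
V_n(x)=\Big\{\frac1n\sum_{s=1}^nx^\circ(1,s/n)^2\Big\}^{1/2}.
$$
By (S4) and the triangle inequality, $\sqrt{W_n}=V_n(Z_n)+o_p(1)$, and the statistic $G_n$ or $G_{n,g}$ equals
$$
\frac{N_n(Z_n)+o_p(1)}{V_n(Z_n)+o_p(1)}. \tag{S5}
$$

Suppose $x_n\to x$ in $C_g$. By (S3), replacing $(x_n,\eta_n)$ with $(x,\eta)$ changes $N_n(x_n)$ and $V_n(x_n)$ by $o(1)$. The grids $\Gamma_n$ lie in $\Delta_T$, and every point of $\Delta_T$ is a limit of points $z_n\in\Gamma_n$. So the supremum of a fixed continuous function over $\Gamma_n$ tends to its supremum over $\Delta_T$, also when $T=\infty$. Hence $N_n(x_n)\to N(x)$. Convergence of Riemann sums gives $V_n(x_n)\to V(x)$.

By (F3), $(N_n(Z_n),V_n(Z_n))\rightsquigarrow(N(\sigma B),\sigma V(B))$. Since $V(B)>0$ almost surely, $P(W_n=0)\to0$ and (S5) converges weakly to $N(\sigma B)/\{\sigma V(B)\}$. The factor $\sigma$ cancels, leaving $\mathcal G(\eta)$ or $\mathcal G_g(\eta)$. ∎

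### S.4 Proof of Theorems 2 and 5

We keep the notation of Section S.3. The self-normalizer uses only historical data, so it is the same as under $H_0$.

**The noise.** The Bernoulli variables in (2) do not increase $\rho(m)$. This is a special case of a theorem of Csáki and Fischer (see Bradley, 2005), and it can be checked directly. Let $\mathcal Y$ be the $\sigma$-field of the whole stationary sequence, and let $U,U'$ be functions of the $Y_t$ over disjoint index sets $I,J$. They are conditionally independent given $\mathcal Y$, so
$$
\operatorname{Cov}(U,U')=\operatorname{Cov}\big(\mathbb E[U\mid\mathcal Y],\,\mathbb E[U'\mid\mathcal Y]\big).
$$
The conditional expectations are functions of the stationary sequence over $I$ and $J$, and their variances are at most those of $U$ and $U'$. This proves the claim. Step 1 therefore holds for every sequence $c_n$, and $M_n=O_p(1)$.

Step 2 used stationarity only to find the limiting variance. The second summand in (2), once centered, has second moment at most $4f(0)c_n$. By the first bound in Lemma 1, its contribution to $Z_n(u)$ is $O(\sqrt{c_n})$ in $L^2$ for fixed $u$. Hence $Z_n\rightsquigarrow\sigma B$ in $C_g$ whenever $c_n\to0$.

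**The drift.** Define $a_n,\psi_n$ as $a,\psi$, with $r_n=k^*/n$ in place of $r_0$. Then $0\le a_n\le1$. Also $|\psi_n|\le r_0$, because $\psi_n(\tau,r)=(r/\tau)\min(\tau,r_n)-\min(r,r_n)$. On $\Delta_T$ we have $|a_n-a|\le1/n$ and $|\psi_n-\psi|\le2/n$. Since $\mathbb EU_k=k\mu+c_n[k-k^*]_+\Delta_\mu$, the identities of Step 3 become
$$
\frac{U_k}k=\mu+c_na_n(\tau)\Delta_\mu+\frac{S_n(\tau)}{\sqrt n\,\tau},\qquad
C_{k,n}(s)=S_n^\circ(\tau,r)+\sqrt n\,c_n\psi_n(\tau,r)\Delta_\mu. \tag{S6}
$$
Put $\eta_n=(p_n+q_na_n)\psi_n$. Taking the inner product in (S6) gives
$$
T_{k,n}(s)-Z_n^\circ-\sigma\eta_n
=\Big\langle c_na_n\Delta_\mu+\frac{S_n(\tau)}{\sqrt n\,\tau},\,S_n^\circ\Big\rangle
+c_n\psi_n\Big\langle\frac{S_n(\tau)}\tau,\,\Delta_\mu\Big\rangle .
$$
By (S3), $M_n=O_p(1)$ and $g\ge g(1)>0$, it follows that
$$
\sup_{\Gamma_n}\frac{|T_{k,n}(s)-Z_n^\circ-\sigma\eta_n|}{g(\tau)}=O_p\big(c_n+n^{-1/2}\big). \tag{S7}
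$$

**Part (a).** Fix $r_0<\tau_1<\tau_2<T$. For large $n$, the two points $(\lfloor n\tau_i\rfloor/n,\,r_n)$ belong to $\Gamma_n$. At these points $\eta_n=-r_na_{n,i}(p_n+q_na_{n,i})$, where $a_{n,i}=a_n(\lfloor n\tau_i\rfloor/n)\to a(\tau_i)$. Since $0<a(\tau_1)<a(\tau_2)$, the linear map from $(p_n,q_n)$ to these two values converges to an invertible map. So the larger of their absolute values tends to infinity. At both points $T_{k,n}(s)=\sigma\eta_n+O_p(1)$, by (S7) and (S3). As $W_n=O_p(1)$, the statistic diverges in probability.

**Part (b).** Since $q_n$ is bounded and $\Delta_\mu\ne0$, we have $c_n\to0$. Thus $Z_n\rightsquigarrow\sigma B$, and (S7) gives (S5). Moreover $\eta_n\to(p+qa)\psi$ uniformly, so Step 4 completes the proof. ∎

### S.5 Proof of Theorem 3

Here $T<\infty$, and we set $c_n=0$ under $H_0$. Uniformly on $\Gamma_n$, the definition of $R_{k,n}$ and (S6) give
$$
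\big|R_{k,n}(s)-\|C_{k,n}(s)\|^2\big|\le f(0)T,\qquad
\sqrt{\lambda_n}\,\|C_{k,n}(s)\|=\sqrt{n\lambda_n}\,c_n\|\Delta_\mu\|\,|\psi_n|+o_p(1).
$$
If $n\lambda_nc_n^2\to\lambda<\infty$, it follows that $\lambda_nR_{k,n}(s)=\lambda\|\Delta_\mu\|^2\psi^2+o_p(1)$ uniformly. With $\lambda=0$ this proves (a), because $\sqrt{W_n}\rightsquigarrow\sigma V(B)>0$.

In (b), $p_n=0$ and $\sqrt n\,c_n^2=n\lambda_nc_n^2/(\sqrt n\lambda_n)\to0$, so $c_n\to0$ and $\eta_n\to0$ uniformly. The limit follows from (S7) and Step 4, with the fixed continuous function $\lambda\|\Delta_\mu\|^2\psi^2$ added inside the suprema defining $N_n$ and $N$.

In (c), take the first grid point used in Part (a) of Section S.4. There $|\psi_n|\to r_0a(\tau_1)>0$, so $\lambda_nR_{k,n}(s)\to\infty$ in probability, while $W_n=O_p(1)$. ∎
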